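# Slow Convergence of Successive Standardization of Rectangular Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives lower bounds for Efron's algorithm, which alternately standardizes the rows and columns of an array. Olshen and Rajaratnam argued that for almost every array the iterates converge exponentially fast. We show by examples that this conclusion cannot be strengthened in three natural directions.

First, for every $k\ge3$ and all sufficiently large $N$, some complete $N\times N$ array converges with error of exact order $n^{-1/(2k-2)}$ after $n$ steps. Thus no single power of $n$ bounds the error of all convergent arrays. Second, for suitable patterns of missing entries, with at least three observations in every row and column, arbitrarily slow power rates occur on open sets of arrays. The exponent can be exponentially small in the number of observations, and no smaller. Third, for complete $I\times J$ arrays with $\gcd(I,J)\ge4$, no geometric ratio below 1 serves for almost all arrays, and the mean squared error for Gaussian entries is bounded below by a power of $n$.

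*Key words:* rectangular arrays, standardization, alternating projections, lower bounds, missing data.

*AMS subject classifications:* 62H05, 65F35, 65K10.

## 1. Introduction

We continue the study of successive standardization begun by Olshen and Rajaratnam [1], [2]. From each row of an array one subtracts its mean, and then divides by its standard deviation. One does the same to the columns, and repeats. Following [2], we call this *Efron's algorithm*. Write $X^{(n)}$ for the array after $n$ standardizations, $X^{(\infty)}$ for the limit when it exists, and $g_n=\|X^{(n+1)}-X^{(n)}\|$.

According to [2], convergence holds off a Lebesgue null set and is ultimately geometric, with a ratio described as uniformly less than 1. That paper closes by proposing an extension to missing data, provided each row and column retains three observations. A related procedure for incomplete arrays is used in matrix completion [3]. We ask what can happen on the null set, whether the rate survives missing data, and whether the ratio can be uniform in the starting array.

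Our main result, Theorem 4.2, answers the first question. For each $k\ge3$ it gives large complete square arrays with

$$\|X^{(n)}-X^{(\infty)}\|\asymp n^{-1/(2k-2)},\qquad g_n\asymp n^{-k/(2k-2)}. \tag{1}$$

This is sharp in two senses. By Proposition 3.1, every convergent sequence of iterates converges at some power rate, and satisfies $g_n=o(n^{-1/2})$. By (1), the power can be arbitrarily small as the shape grows, and $1/2$ cannot be replaced by any larger constant.

The complete arrays we construct lie in a null set, so they do not contradict exponential convergence almost everywhere. With missing entries that property does fail. Theorem 4.3 gives $(6\ell+5)\times(6\ell+5)$ patterns, admissible in the sense of [2], for which (1) holds with $k=2^\ell$ on an open set. Finally, Theorem 4.4 rules out a common ratio for complete arrays with $\gcd(I,J)\ge4$. This includes the $5\times5$ arrays simulated in [2]. No result of [1] or [2] is used in our proofs.

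## 2. Preliminaries

A *pattern* is a set $\Omega$ of observed positions in an $I\times J$ array, with at least three in each row and column. The array is *complete* if every position is observed. Means and variances are taken over observed entries, with their number as divisor. Norms and inner products are those of Frobenius.

Let $\mathcal R\subset\mathbb R^\Omega$ consist of the arrays whose rows have mean 0 and variance 1, and define $\mathcal C$ likewise for columns. Arrays in $\mathcal R\cap\mathcal C$ are *doubly standardized*. With $P_R$ and $P_C$ denoting row and column standardization,

$$X^{(1)}=P_RX^{(0)},\qquad X^{(2)}=P_CX^{(1)},\qquad X^{(3)}=P_RX^{(2)},\ \dots$$

Both $\mathcal R$ and $\mathcal C$ are products of spheres. Wherever they are defined, $P_R$ and $P_C$ are analytic and give the nearest points of these sets. Their derivatives at $Z\in\mathcal R\cap\mathcal C$ are the orthogonal projections onto the tangent spaces. The nearest point property gives

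$$g_{n+1}\le g_n\le\|X^{(n)}-Z\|\qquad(n\ge1,\ Z\in\mathcal R\cap\mathcal C). \tag{2}$$

If column $j$ of $X$ has $|\Omega_j|$ entries, mean $\bar X_{\cdot j}$ and standard deviation $S_j$, then

$$f(X):=\tfrac12\|X-P_CX\|^2=\tfrac12\sum_j|\Omega_j|\,\{\bar X_{\cdot j}^2+(S_j-1)^2\}. \tag{3}$$

So $g_n$ measures how far the current means and standard deviations are from 0 and 1.

We use two known results. Below, $\mathbb R\{y\}$ denotes the algebra of germs of real analytic functions of $y$ at the point under discussion.

*The inequality of D'Acunto and Kurdyka* [12]. If $p$ is a real polynomial of degree $d\ge 2$ in $m$ variables, with $p(0)=0$ and $\nabla p(0)=0$, then $|\nabla p|\ge c|p|^{1-1/\rho}$ near 0, where $c>0$ and $\rho=d(3d-3)^{m-1}$.

*The splitting lemma*, or Morse lemma with parameters (see [13]). Suppose that $h(y)$ is analytic, $h(0)=0$, $\nabla h(0)=0$, and the Hessian at 0 is diagonal with nonzero eigenvalues $\kappa_1,\dots,\kappa_s$. Then an analytic change of variables, with derivative the identity at 0, gives

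$$h=\tfrac12\sum_{i=1}^s\kappa_ix_i^2+h_0(z),\qquad h_0(z)=O(|z|^3). \tag{4}$$

For $k\ge3$, say that $h$ has *type $k$* if $z$ is a single variable and $h_0$ vanishes to order exactly $k$. (This is a singularity $A_{k-1}$.) The Jacobian algebra $\mathbb R\{y\}/(\nabla h)$ does not depend on coordinates, and by (4) it is that of $h_0$. Hence $h$ has type $k$ exactly when this algebra is isomorphic to $\mathbb R\{z\}/(z^{k-1})$.

## 3. Background and Motivation

If signs are arranged so that all means stay 0, the squared entries follow Sinkhorn's scaling algorithm. Its known slow examples have marginal error of order $1/n$; see Soules [4] and Qu, Galichon, Gao and Ugander [5]. They correspond to $k=2$ in (1), and we know of no slower example for Efron's algorithm in the literature. Wang [6] proved that Sinkhorn's marginal error is $O(n^{-1}\log n)$ for every asymptotically scalable matrix. The rates (1) for $k\ge3$ therefore require centering to interact with scaling.

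Alternating projections converge geometrically near a transversal intersection of manifolds [7]. Without transversality, Łojasiewicz inequalities give upper bounds of power type [8], [9], [10]. Closest to our Lemma 4.1 is the work of Ochiai, Sekiguchi and Waki [11], who express exact rates through multiplicities for certain semialgebraic sets meeting a linear subspace. In our problem the two sets are prescribed, and the task is to find high multiplicity in their intersection.

We first record the upper bound against which the examples should be measured. The method is the standard one of [8], [9]. Fix $Z\in\mathcal R\cap\mathcal C$ and consider the cubic polynomial

$$p=\tfrac12\|X-Y\|^2+\sum_{(i,j)\in\Omega}\Big\{a_iX_{ij}+\tfrac{\alpha_i}2(X_{ij}^2-1)+b_jY_{ij}+\tfrac{\beta_j}2(Y_{ij}^2-1)\Big\}$$

in $(X,Y,a,\alpha,b,\beta)$. It vanishes, with its gradient, at $(Z,Z,0,0,0,0)$. Put

$$\rho=3\cdot6^{2|\Omega|+2I+2J-1},\qquad F_n=\tfrac12g_n^2,\qquad d_n=\|X^{(n+1)}-X^{(n-1)}\|.$$

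For even $n\ge2$ take $X=X^{(n+1)}$ and $Y=X^{(n)}$. Let $a_i$ and $1+\alpha_i$ be the row means and standard deviations of $X^{(n)}$. Let $b_j$ and $1+\beta_j$ be those of the columns of $X^{(n-1)}$. Then $p=F_n$, $\nabla_Yp=X^{(n-1)}-X^{(n+1)}$, and all other partial derivatives vanish. Thus $d_n\ge cF_n^{1-1/\rho}$ while the iterates are near $Z$. Also, with $X_i$ denoting row $i$,

$$F_{n-1}-F_n=\langle X^{(n)},X^{(n+1)}-X^{(n-1)}\rangle=\tfrac12\sum_i(1+\alpha_i)\,|X_i^{(n+1)}-X_i^{(n-1)}|^2\ge\tfrac14d_n^2 .$$

The same inequalities hold for odd $n$, by symmetry.

Summing from $n+1$ to $2n$ gives $F_{2n}^{2-2/\rho}\le CF_n/n$. Induction over powers of 2 then gives $F_n\le Cn^{-\rho/(\rho-2)}$. By the Cauchy–Schwarz inequality,

$$\sum_{n<j\le2n}d_j\le2\sqrt{nF_n}\le C\min\{\sqrt{nF_1},\ n^{-1/(\rho-2)}\}.$$

These estimates hold, with sums truncated, up to the first exit from a small ball about $Z$. The sum of the right side over $n=1,2,4,\dots$ tends to 0 with $F_1$. So there is no exit if $X^{(0)}$ is close enough to $Z$, and summing the tails proves the following.

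**PROPOSITION 3.1.** *Let $Z$ be doubly standardized and $\eta>0$. If $X^{(0)}$ is sufficiently near $Z$, then its iterates are defined, stay within $\eta$ of $Z$, and converge to a doubly standardized array, with*

$$\|X^{(n)}-X^{(\infty)}\|=O(n^{-1/(\rho-2)}),\qquad g_n=O(n^{-1/2-1/(\rho-2)}).$$

*In particular, these bounds hold for every convergent sequence of iterates.*

## 4. Convergence and Rates

### From a degenerate fixed point to a slow sequence

Put $T=P_RP_C$. Let $\mathcal M\subset\mathcal R$ be an analytic submanifold through $Z\in\mathcal R\cap\mathcal C$. Assume that it is *invariant*, meaning that $T$ maps the points of $\mathcal M$ near $Z$ into $\mathcal M$. Let $\mathcal O$ be the algebra of analytic germs on $\mathcal M$ at $Z$. Let $\mathfrak a\subset\mathcal O$ be the ideal generated by the column means and by the column mean squares minus 1.

Say that $Z$ has *type $k$ on $\mathcal M$* if $\mathcal O/\mathfrak a\cong\mathbb R\{y\}/(h)$ for some $h$ of type $k$. In words, eliminating variables by the implicit function theorem reduces the equations for double standardization to the single equation $h=0$. Assume this, with $k\ge3$. We produce a sequence satisfying (1) in four steps.

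*Step 1: $T$ is nearly a gradient step.* For $X\in\mathcal M$ near $Z$, the Euclidean gradient of $f$ is $X-P_CX$. Write it as $V+W$, with $V$ tangent and $W$ normal to $\mathcal R$ at $X$. Subtracting $W$ only shifts and positively rescales each row, so $P_R(X-W)=X$. Therefore

$$TX=P_R(X-W-V)=X-V+O(\|X-Z\|\,\|V\|).$$

Since $TX-X$ is a chord of $\mathcal M$, its component normal to $\mathcal M$ is $O(\|V\|^2)$. Also $\|V\|\le\|X-Z\|$. So $V$ differs by $O(\|X-Z\|\|V\|)$ from its component tangent to $\mathcal M$, which is the gradient of $f|_{\mathcal M}$. In any chart $\xi$ of $\mathcal M$, centered at $Z$ and with isometric derivative there, it follows that

$$T(\xi)=\xi-\nabla f(\xi)+O(|\xi|\,|\nabla f(\xi)|). \tag{5}$$

*Step 2: a normal form for $f$.* Choose $w=(w_1,\dots,w_r)$ in $\mathfrak a$ whose differentials at $Z$ are a basis for those of all members of $\mathfrak a$. Let $\mathcal N=\{w=0\}$. Lifts of the variables $y$ through the assumed isomorphism are coordinates on $\mathcal N$, since they give a basis of the maximal ideal modulo its square. So the restriction of $\mathfrak a$ to $\mathcal N$ is generated by one function $h$ of type $k$.

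Now let $y$ instead be the orthogonal projection of $X-Z$ onto the tangent space of $\mathcal N$ at $Z$, in an orthonormal basis that diagonalizes the Hessian of $h$. Then $(w,y)$ are coordinates on $\mathcal M$. Extend $h$ as a function of $y$ alone, so that $\mathfrak a=(w,h)$. By (4), and a change of sign if needed, we may take $y=(x,z)$ and

$$h=\tfrac12\sum_i\kappa_ix_i^2+\kappa z^k+O(z^{k+1}),\qquad\kappa>0.$$

By (3), $f=\frac12|\Psi|^2$, where the components of $\Psi$ also generate $\mathfrak a$. With $\Phi=(w,h)$ we thus have $\Psi=A\Phi$ and $\Phi=B\Psi$ for analytic matrices $A,B$.

In any relation $\sum a_iw_i+ah=0$, all coefficients vanish at $Z$. Indeed, restriction to $\mathcal N$ gives $a(Z)=0$, and differentiation at $Z$ gives the rest. Applying this to $(\mathrm{Id}-BA)\Phi=0$ shows that $B(Z)A(Z)=\mathrm{Id}$. Hence $A^{\mathsf T}A$ is positive definite near $Z$.

Complete the square in $f=\frac12\Phi^{\mathsf T}A^{\mathsf T}A\Phi$. This adds multiples of $h$ to the $w_i$, and leaves their differentials at $Z$ unchanged. After a further linear change of $w$, the chart $\xi=(w,x,z)$ has isometric derivative at $Z$, and

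$$f=\tfrac12w^{\mathsf T}H(\xi)w+\tfrac12\gamma(\xi)h^2, \tag{6}$$

with $H$ positive definite and $\gamma>0$. Since $f\le\frac12\|X-Z\|^2$, the eigenvalues of $H(0)$ lie in $(0,1]$.

*Step 3: a narrow region.* For $z>0$ put $\omega=w/z^{2k-1}$ and $\chi=x/z^{k-1}$. Split $\chi=(\chi^+,\chi^-)$ according to the signs of the $\kappa_i$, and let

$$\mathcal B=\{0<z\le z_0,\ |\omega|\le1,\ |\chi^+|\le1,\ |\chi^-|\le1\}.$$

Because $2k-2\ge k+1$, on $\mathcal B$ we have $h=\kappa z^k+O(z^{k+1})$. Also $|\xi|=O(z)$, $\nabla h=O(z^{k-1})$ and $\nabla f=O(z^{2k-1})$. Denote images under $T$ by primes. Then (5) and (6) give, uniformly on $\mathcal B$,

$$\begin{aligned}
w'&=(\mathrm{Id}-H(0))w+O(z^{2k}),\\
x_i'&=(1-b_iz^k)x_i+O(z^{2k}),\\
z'&=z-bz^{2k-1}+O(z^{2k}),
\end{aligned} \tag{7}$$

where $b_i=\gamma(0)\kappa\kappa_i\ne0$ and $b=k\gamma(0)\kappa^2>0$. Since $z'/z=1+O(z^{k+1})$,

$$\omega'=(\mathrm{Id}-H(0))\omega+O(z),\qquad\chi_i'=(1-b_iz^k)\chi_i+O(z^{k+1}).$$

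For small $z_0$, every point of $\mathcal B$ therefore has $0<z'<z$, $|\omega'|\le1$ and $|(\chi^+)'|\le1$. Moreover,

$$|\chi^-|=1\quad\text{implies}\quad\langle(\chi^-)',\chi^-\rangle>1. \tag{8}$$

*Step 4: a sequence that stays in $\mathcal B$.* If there are no variables $\chi^-$, then $T\mathcal B\subset\mathcal B$. Otherwise we use a discrete form of Ważewski's retraction argument. Let $\tilde T:\mathcal B\to\mathcal B$ be $T$ followed by the replacement of $\chi^-$ with $\chi^-/\max(1,|\chi^-|)$. Start from $z=z_0$, $\omega=0$, $\chi^+=0$ and $\chi^-=\zeta$, where $|\zeta|\le1$. Let $\phi_n(\zeta)$ be the value of $\chi^-$ after $n$ applications of $\tilde T$.

By (8), the continuous map $\phi_n$ takes the unit sphere to itself, and there $\phi_{n+1}$ is never antipodal to $\phi_n$. So on the sphere $\phi_n$ is homotopic to the identity, and $\phi_n$ must vanish somewhere in the ball. Once $|\chi^-|$ equals 1 under $\tilde T$, it remains 1. At a zero of $\phi_n$, therefore, the first $n$ iterates of $\tilde T$ and $T$ agree.

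Thus the sets of $\zeta$ whose first $n$ iterates under $T$ lie in $\mathcal B$ are nonempty. They are compact and nested, so they have a common point.

Along any sequence that stays in $\mathcal B$, (7) shows that $z$ decreases to 0 and that the increments of $z^{-(2k-2)}$ tend to $(2k-2)b$. On $\mathcal B$ we have $\|X-Z\|\asymp z$ and $\sqrt{f}\asymp z^k$. Taking the starting point as $X^{(0)}=X^{(1)}$ gives (1) for odd $n$. For even $n$ it follows from (2) and the triangle inequality. We have proved:

**LEMMA 4.1.** *If $Z$ has type $k\ge3$ on an invariant manifold $\mathcal M$, then the iterates of some array in $\mathcal M$ converge to $Z$ and satisfy (1). If $\mathcal O/\mathfrak a\cong\mathbb R\{z\}/(z^k)$, this holds on a nonempty relatively open subset of $\mathcal M$.*

### Complete arrays

We next build complete arrays of any type from integers whose odd moments vanish. Let $m_1,\dots,m_M$ be nonzero integers, not necessarily distinct, and let $D_1,\dots,D_M$ be positive integers. Put $\mu_j=\sum_cD_cm_c^{2j+1}$, and suppose that

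$$\mu_0=\dots=\mu_{k-1}=0,\qquad\mu_k\ne0,\qquad k\ge3. \tag{9}$$

Choose an integer $L>2\max|m_c|$, and set

$$I_c=D_c(L^2-m_c^2),\qquad J_c=D_c(L^2-4m_c^2).$$

Then $I_c>J_c\ge5$. Since $\sum D_cm_c^2\equiv\mu_0=0\pmod2$, both $\sum I_c$ and $\sum J_c$ have the parity of $L\sum D_c$. Let $N\ge\sum I_c$ have that parity too.

Divide the rows of an $N\times N$ array into classes of sizes $I_c$ and an even number of *spare* rows. Divide the columns into classes of sizes $J_c$ and an even number of spare columns. Let $E_c$ vanish outside the $c$th diagonal block, and on that block let its entries be $\sqrt2\cos2\pi(i/I_c+j/J_c)$. The block is a doubly standardized $I_c\times J_c$ array.

Consider vectors $u,v\in\mathbb R^N$ that take constant values $u_c,v_c$ on the classes. On the spare rows, fix $u_i=1$ for half of them and $u_i=-1$ for the rest. Impose

$$\sum_jv_j=0,\qquad\sum_jv_j^2=\sum_iu_i^2=:N\sigma^2, \tag{10}$$

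and define

$$X(u,v)=\frac{uv^{\mathsf T}}{\sigma}+\sum_c\sqrt{\frac{N(1-u_c^2)}{J_c}}\;E_c .$$

Every such array lies in $\mathcal R$. Its $j$th column has mean $v_j\sum_iu_i/(N\sigma)$. The mean square of that column is $v_c^2+(I_c/J_c)(1-u_c^2)$ in class $c$, and $v_j^2$ if the column is spare. So the column equations are

$$\sum_iu_i=0,\qquad J_c(1-v_c^2)=I_c(1-u_c^2),\qquad v_j^2=1\ \ (j\text{ spare}). \tag{11}$$

Take as base point

$$u_c=2m_c/L,\qquad v_c=m_c/L,$$

with $v_j=1$ on half of the spare columns and $v_j=-1$ on the rest. The middle equations of (11) hold by the definition of $I_c$ and $J_c$. The sums $\sum u_i$ and $\sum v_j$ vanish because $\mu_0=\mu_1=0$. The second equation of (10) is the sum of the last two groups of equations in (11). The base point thus gives a doubly standardized array $Z$.

Let $\mathcal M$ consist of the arrays $X(u,v)$ with $(u,v)$ near the base point. The constraints (10) have independent differentials there. Averaging over blocks recovers $uv^{\mathsf T}/\sigma$, whose rows and columns have root mean squares $|u_i|$ and $|v_j|$, all nonzero. So $\mathcal M$ is an analytic submanifold of $\mathcal R$.

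To see that $\mathcal M$ is invariant, consider arrays $ab^{\mathsf T}+\sum e_cE_c$ with $a$ and $b$ constant on classes. Centering such an array only centers $a$ or $b$. Its standard deviations are constant on classes, so scaling preserves the form as well. A row standardized array of this form, with parameters near those of $Z$, equals $X(u,v)$ for $u=a|b|/\sqrt N$ and $v=b|a|/\sqrt N$.

We now compute the type of $Z$. Near the base point, (11) fixes the spare $v_j$ and gives

$$v_c=\psi_c(u_c):=\operatorname{sign}(m_c)\sqrt{1-(I_c/J_c)(1-u_c^2)}.$$

What remains of (10) and (11) is the single equation

$$h:=\sum_cJ_c\psi_c(u_c)=0\quad\text{on the hyperplane}\quad\sum_cI_cu_c=0.$$

We have $\partial h/\partial u_c=I_cu_c/\psi_c(u_c)$. With a Lagrange multiplier $\lambda$, whose base value is 2, the Jacobian algebra of $h$ on the hyperplane is therefore

$$\mathbb R\{u_1,\dots,u_M,\lambda\}\Big/\Big(u_c-\lambda\psi_c(u_c)\ \ (c\le M),\ \ \sum_cI_cu_c\Big). \tag{12}$$

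At the base point the derivative of $u_c-\lambda\psi_c(u_c)$ in $u_c$ is $1-4I_c/J_c\ne0$, so each $u_c$ can be eliminated. Solving $u_c=\lambda\psi_c$ gives $\psi_c^2=(I_c-J_c)/(I_c\lambda^2-J_c)$, and hence

$$u_c=\frac{\sqrt3\,\lambda}{L\sqrt{\lambda^2-1}}\;m_c\Big(1-\frac{\tau m_c^2}{L^2}\Big)^{-1/2},\qquad\tau=\frac{\lambda^2-4}{\lambda^2-1}.$$

Here $\tau$ is a local coordinate that vanishes at $\lambda=2$. Up to a nonvanishing factor, the last generator in (12) is

$$\sum_cD_cm_c(L^2-m_c^2)\Big(1-\frac{\tau m_c^2}{L^2}\Big)^{-1/2}=\sum_{j\ge0}\binom{2j}{j}\Big(\frac{\tau}{4L^2}\Big)^j\,(L^2\mu_j-\mu_{j+1}).$$

By (9), the first nonzero term has $j=k-1$. So (12) is $\mathbb R\{\tau\}/(\tau^{k-1})$, and $Z$ has type $k$ on $\mathcal M$.

It remains to supply integers satisfying (9). For $c=1,\dots,k+1$ take

$$m_c=(-1)^cc,\qquad D_c=\binom{2k+1}{k+1-c}-\binom{2k+1}{k-c}. \tag{13}$$

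The binomial theorem gives

$$\sum_cD_c\sinh(2m_ct)=(-1)^{k+1}(2\sinh t)^{2k+1}\cosh t .$$

The right side vanishes to order exactly $2k+1$, which is (9).

Here $\sum D_c=\binom{2k+1}{k}$. If this is even, append the list (13) for an index $2^r-1>k$. That list has odd total and does not change $\mu_0,\dots,\mu_k$. With $\sum D_c$ odd, the two choices of parity for $L$ cover all sufficiently large $N$.

Much smaller arrays come from the pigeonhole argument familiar from the Prouhet–Tarry–Escott problem. Given a large even $N$, put $Q=\lfloor(N/4)^{1/3}\rfloor-1$. Let $k_0$ be the largest integer with $Q^{k_0(k_0+1)}<2^Q$, so that $k_0\asymp\sqrt{Q/\log Q}$. As $A$ ranges over subsets of $\{1,\dots,Q\}$, the vector $(\sum_{m\in A}m^{2j+1})_{0\le j<k_0}$ takes at most $Q^{k_0(k_0+1)}$ values. Hence two distinct subsets $A,A'$ give the same vector.

Let the $m_c$ be the elements of $A\setminus A'$ and the negatives of those of $A'\setminus A$, with all $D_c=1$. The $|m_c|$ are distinct, so by Vandermonde's determinant some $\mu_j$ is nonzero. Thus (9) holds for some $k\ge k_0$. With the even number $L=2Q+2$ we have $\sum I_c\le QL^2\le N$. Lemma 4.1 now gives our main result.

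**THEOREM 4.2.** *(a) For every $k\ge3$ and all sufficiently large $N$, there is a complete $N\times N$ array whose iterates converge to a doubly standardized limit, with*

$$\|X^{(n)}-X^{(\infty)}\|\asymp n^{-1/(2k-2)},\qquad g_n\asymp n^{-k/(2k-2)}.$$

*(b) For all sufficiently large even $N$, there is such an array for some $k\ge cN^{1/6}/\sqrt{\log N}$, where $c>0$ is an absolute constant.*

### Missing entries

Regard a pattern as a bipartite graph whose vertices are rows and columns, and whose edges are observed entries. We build a graph that squares a number repeatedly. Repeated powering is the usual source of extreme Łojasiewicz exponents; see Kollár [14].

Fix $\ell\ge2$, and take disjoint cycles $\Gamma_0,\dots,\Gamma_{\ell+1}$. The first and last have two rows and two columns each. The others have five rows and five columns each. Add rows $r_1,\dots,r_{\ell+1}$ and columns $s_1,\dots,s_{\ell+1}$, joined as follows.

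- For $i\le\ell$, join $r_i$ to two columns of $\Gamma_{i-1}$ and three columns of $\Gamma_i$. Join $s_i$ to two rows of $\Gamma_{i-1}$ and three rows of $\Gamma_i$. Join $r_i$ to $s_i$.
- Join $r_{\ell+1}$ to two columns of each of $\Gamma_\ell$ and $\Gamma_{\ell+1}$, and $s_{\ell+1}$ to two rows of each.

Do this so that every vertex of a cycle receives exactly one new edge, its *spoke*. The pattern is connected, with $6\ell+5$ rows, as many columns, and $21\ell+16$ entries. Each row and column has 3, 4 or 6 entries.

Define $Z$ by giving the spokes of $\Gamma_i$ the value $(-1)^i$. Give the edges of $\Gamma_i$ the values $(-1)^i(-1\pm\sqrt3)/2$ alternately, and give $r_is_i$ the value $(-1)^{i-1}$. At every vertex the values have mean 0 and mean square 1, so $Z$ is doubly standardized. We take $\mathcal M=\mathcal R$, so that $\mathcal O/\mathfrak a$ is defined by all the row and column equations.

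At a vertex of $\Gamma_i$ the three values of $Z$ are distinct. The two equations there consequently determine any two of the entries as analytic functions of the third. Going around the cycle shows that the linearized equations at the vertices of $\Gamma_i$, in the entries on its edges and spokes, have at most a one-dimensional solution space.

On the other hand, these equations hold along an analytic curve, on which all spokes have a common value $t_i$ and the edges alternate between the two values that $t_i$ determines. By the implicit function theorem, the equations generate the ideal of this curve. We may thus eliminate all these entries in favor of $t_i$.

For $i\le\ell$, let $e_i$ be the entry on $r_is_i$. The equations at $r_i$ and at $s_i$ now coincide:

$$2t_{i-1}+3t_i+e_i=0,\qquad2t_{i-1}^2+3t_i^2+e_i^2=6.$$

Eliminating $e_i$ and writing $t_i=(-1)^i(1+\delta_i)$ leaves

$$2\delta_i(1-\delta_{i-1}+\delta_i)+\delta_{i-1}^2=0.$$

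Hence $\delta_i=-\frac12\delta_{i-1}^2+O(\delta_{i-1}^3)$, and $\delta_\ell$ is $\delta_0^{2^\ell}$ times a nonvanishing function of $\delta_0$.

The equations at $r_{\ell+1}$ and $s_{\ell+1}$ are $t_\ell+t_{\ell+1}=0$ and $t_\ell^2+t_{\ell+1}^2=2$. They eliminate $t_{\ell+1}$ and impose $\delta_\ell=0$. Therefore

$$\mathcal O/\mathfrak a\cong\mathbb R\{\delta_0\}/(\delta_0^{2^\ell}).$$

Lemma 4.1 supplies a nonempty relatively open subset of $\mathcal R$. Its inverse image under $P_R$ is nonempty and open in $\mathbb R^\Omega$. This proves:

**THEOREM 4.3.** *For every $\ell\ge2$ there is a connected $(6\ell+5)\times(6\ell+5)$ pattern with $21\ell+16$ observed entries, at least three in each row and column, having the following property. On a nonempty open set of starting arrays, the iterates converge to a doubly standardized limit and*

$$\|X^{(n)}-X^{(\infty)}\|\asymp n^{-1/(2^{\ell+1}-2)}.$$

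For any pattern $I,J\le|\Omega|/3$, so Proposition 3.1 guarantees every convergent sequence an exponent of at least $6^{-4|\Omega|}$. The worst exponent among patterns with at most $E$ entries is thus $2^{-\Theta(E)}$.

### The geometric ratio

Return to complete arrays, and suppose that $q=\gcd(I,J)\ge4$. Put $I_1=2I/q$, $J_1=2J/q$, $I_2=I-I_1$ and $J_2=J-J_1$. For $a=1,2$, the numbers $I_a,J_a$ are both even or both at least 3. So a doubly standardized $I_a\times J_a$ block exists, namely a checkerboard of signs or the cosine block used above. Multiply it by $\sqrt{I/I_a}=\sqrt{J/J_a}$. Placing the two blocks on the diagonal gives a doubly standardized array $Z$.

Let $\Pi_R,\Pi_C$ be the orthogonal projections onto the normal spaces of $\mathcal R,\mathcal C$ at $Z$, and let $\mathcal V$ be the intersection of those spaces. The map $\Pi_C\Pi_R$ is the identity on $\mathcal V$. It preserves $\mathcal V^\perp$ and has norm $\beta<1$ there, since a vector whose length it preserves lies in both normal spaces.

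Let $\nu$ agree with $Z$ on the first block and vanish elsewhere. Each row and column of $\nu$ is a multiple of that of $Z$, so $\nu\in\mathcal V$. With $Y_i$ denoting rows and $Y^j$ columns,

$$\langle\nu,Y-Z\rangle=\begin{cases}-\frac12\sum_{i\le I_1}|Y_i-Z_i|^2,&Y\in\mathcal R,\\[2pt]-\frac12\sum_{j\le J_1}|Y^j-Z^j|^2,&Y\in\mathcal C.\end{cases} \tag{14}$$

Let $U$ vanish except for one submatrix $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ in the upper right block. For small $t>0$, start anywhere in the open ball $\mathcal U_t$ of radius $t^2$ about $Z+tU$. The center is within $O(t^2)$ of both $\mathcal R$ and $\mathcal C$. Hence $X^{(1)}$ and $X^{(2)}$ both equal $Z+tU+O(t^2)$. Writing $G_n=X^{(n+1)}-X^{(n)}$, we obtain from (14)

$$\|G_1\|=O(t^2),\qquad\langle\nu,G_1\rangle=2t^2+O(t^3).$$

Split $G_n=A_n+B_n$, with $A_n\in\mathcal V$ and $B_n\in\mathcal V^\perp$. Then $\|A_1\|\ge ct^2$ and $\|B_1\|\le K\|A_1\|$, where $c,K>0$ do not depend on $t$.

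Suppose the iterates stay within $\eta$ of $Z$. For odd $n$,

$$G_{n+1}=P_R(X^{(n)}+G_n)-P_RX^{(n)}-G_n=-\Pi_RG_n+O(\eta g_n).$$

The corresponding formula for columns gives $G_{n+2}=\Pi_C\Pi_RG_n+O(\eta g_n)$. If $\|B_n\|\le K\|A_n\|$, it follows that

$$\|A_{n+2}\|\ge(1-C\eta)\|A_n\|,\qquad\|B_{n+2}\|\le(\beta K+C\eta)\|A_n\|.$$

For small $\eta$ these imply $\|B_{n+2}\|\le K\|A_{n+2}\|$. By induction and (2),

$$g_n\ge ct^2(1-C\eta)^n \tag{15}$$

whenever the iterates through $X^{(n+2)}$ lie within $\eta$ of $Z$.

We use (15) twice. Given $\theta<1$, first fix a small $\eta$ with $1-C\eta\ge\theta$. For small $t$, Proposition 3.1 shows that every sequence starting in $\mathcal U_t$ converges and stays within $\eta$ of $Z$. Then (2) and (15) give $\|X^{(n)}-X^{(\infty)}\|\ge ct^2\theta^n$ for all $n\ge1$.

Next, given a large $n$, take $t=1/n$. Sequences starting in $\mathcal U_t$ again converge. Every step has length $O(n^{-2})$, so (15) applies with $\eta=O(1/n)$ and yields $\|X^{(n)}-X^{(\infty)}\|\ge c'n^{-2}$. The standard Gaussian measure of $\mathcal U_{1/n}$ is at least $c''n^{-2IJ}$. We have proved:

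**THEOREM 4.4.** *Consider complete $I\times J$ arrays with $\gcd(I,J)\ge4$.*

*(a) For every $\theta\in(0,1)$ there are $c>0$ and a nonempty open set of starting arrays whose iterates converge, with $\|X^{(n)}-X^{(\infty)}\|\ge c\theta^n$ for all $n\ge1$.*

*(b) Let the entries of $X^{(0)}$ be independent $N(0,1)$, and let $\mathcal E$ be the event that the iterates are defined and converge. There is $c>0$ such that for all large $n$,*

$$E\{\|X^{(n)}-X^{(\infty)}\|^2\,\mathbf 1_{\mathcal E}\}\ge c\,n^{-2IJ-4}.$$

## 5. Illustrations of Convergence

Take $k=3$ in (13), with $L=10$. The resulting fixed point is described by the following table.

| $m_c$ | $D_c$ | $I_c$ | $J_c$ | $u_c$ | $v_c$ |
|---:|---:|---:|---:|---:|---:|
| −1 | 14 | 1386 | 1344 | −0.2 | −0.1 |
| 2 | 14 | 1344 | 1176 | 0.4 | 0.2 |
| −3 | 6 | 546 | 384 | −0.6 | −0.3 |
| 4 | 1 | 84 | 36 | 0.8 | 0.4 |

Here $\mu_0=\mu_1=\mu_2=0$ and $\mu_3=5040$. With no spare rows and 420 spare columns, we obtain a complete $3360\times3360$ array that some sequence of iterates approaches at rate $n^{-1/4}$.

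With missing entries the examples are far smaller. Theorem 4.3 gives rate $n^{-1/6}$ on an open set of $17\times17$ arrays, and rate $n^{-1/2046}$ on an open set of $65\times65$ arrays.

The examples also bear on stopping rules. The computations in [2] stop when a full iteration changes the array very little. Along the sequences of Lemma 4.1, (7) shows that this change is of order $z^{2k-1}$, while the distance to the limit is of order $z$. A change of size $\varepsilon$ thus leaves an error of order $\varepsilon^{1/(2k-1)}$.

## 6. Topics for future study

For complete $N\times N$ arrays with $N$ large and even, the worst exponent lies between $e^{-O(N^2)}$ and $O(N^{-1/6}\sqrt{\log N})$. We do not know whether it decreases polynomially or exponentially in $N$. The repeated squaring of Theorem 4.3 does not carry over directly, because centering a complete array fills in its zeros.

Nor do our arguments decide whether complete arrays can converge more slowly than geometrically on a set of positive measure. For incomplete arrays they show that three observations per row and column do not prevent this. It would be useful to know whether some larger fixed number does.
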